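\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\e}{\varepsilon}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}{Example}

\title{On optimal two-sided estimates of small balls for symmetric
stable measures in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every symmetric $\alpha$-stable measure in a separable Hilbert space,
$0<\alpha<2$, the Laplace transform of the squared norm is estimated from both
sides, with the best constants, by an analogue of the Fredholm determinant. This
gives explicit upper and lower bounds for probabilities of centred balls. Up to a
term of smaller order in the exponent, they differ by a dilation of the radius
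depending only on $\alpha$ and equal to $\pi/2$ in the Cauchy case. Measures with
independent coordinates and sub-Gaussian measures show that this dilation cannot
be reduced.
\end{abstract}

\section{Introduction}

In 1977 Paulauskas estimated probabilities of small balls for two classes of
symmetric stable measures in a Hilbert space: measures with independent
coordinates and sub-Gaussian measures. The text appeared in 2009 \cite{P}. Its
method, taken from the Gaussian case (see \cite{HSD}), is to project on $n$
coordinates and to multiply the volume of the ball by the maximum of the density.
For the characteristic function (ch.f.) $\exp\{-\sum\lambda_i|y_i|^\alpha\}$ and
the centred ball $S_\e$ of radius $\e$ it gives
\begin{equation}\label{old}
\mu(S_\e)\le V_n(q\e)^n(\lambda_1\cdots\lambda_n)^{-1/\alpha}.
\end{equation}
Here $V_n\le(2\pi e/n)^{n/2}$ is the volume of the unit ball in $\R^n$, and $q$ is
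the value at zero of the standard stable density. Lower bounds were obtained in
\cite{P} only for independent coordinates, and they did not match the upper ones.
One obstacle named there is that a stable measure, unlike a Gaussian one, cannot
in general be diagonalized.

We determine how far estimates of the form \eqref{old} can be taken. The product
$\lambda_1\cdots\lambda_n$ is replaced by a number $d_n$, the $\alpha$-th moment of
the volume spanned by $n$ points of the spectral measure, divided by $n!$. Put
\begin{equation}\label{J}
e^{-J(\e)}=\inf_{n\ge0}\Bigl(\frac{2\pi e}{n}\Bigr)^{n/2}(q\e)^nd_n^{-1/\alpha},
\end{equation}
the term with $n=0$ being $1$. For every symmetric $\alpha$-stable measure,
$0<\alpha<2$, and every $\e>0$ we prove that
\begin{equation}\label{main}
J(\kappa\e)\le-\log\mu(S_\e)\le J(\e)+K\bigl(1+\sqrt{J(\e)}\bigr),
\end{equation}
where $\kappa$ and $K$ depend only on $\alpha$. So the expression in \eqref{old},
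with the same constant $q$, turns into a \emph{lower} bound, and neither
independence nor regular variation is needed. The factor $\kappa$ is explicit. It
equals $\pi/2$ for $\alpha=1$ and tends to $1$ as $\alpha\to2$. Neither of the radii
$\kappa\e$ and $\e$ in \eqref{main} can be improved by a constant factor, and the
examples which show this are the two classes considered in \cite{P}.

Behind \eqref{main} stands an inequality without remainder terms. With
$D(z)=\sum d_nz^n$,
\begin{equation}\label{lap}
D(Ct^{\alpha/2})^{-1/\alpha}\le\int e^{-t\|x\|^2}\mu(dx)\le
D(ct^{\alpha/2})^{-1/\alpha},\qquad t>0,
\end{equation}
and we find the best constants $c=c(\alpha)$ and $C=C(\alpha)$. For $\alpha=2$ they
coincide, $D$ is a Fredholm determinant, and \eqref{lap} becomes the classical
Gaussian formula. The main work is in the left inequality.

Much has been learned since 1977. For independent coordinates with regular
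weights the logarithmic asymptotics is known \cite{A1,BR}. For general symmetric
stable measures, Li and Linde \cite{LL} and Aurzada \cite{A2} bounded $\mu(S_\e)$
from above through the entropy of a generating operator with values in $L_\alpha$.
Aurzada, Lifshits and Linde \cite{ALL} bounded it from below through the entropy
of the same operator acting into $L_\infty$. These results cover Banach norms,
which ours do not. They concern regularly varying rates up to unspecified
constants, and they meet only when the two entropies have the same order. We know
of no published estimates with optimal constants which are valid for all
symmetric stable measures in a Hilbert space.

The closest relatives of \eqref{lap} are in convex geometry and concern
$\alpha=1$. In this case $2^nd_n$ are the intrinsic volumes of a zonoid, and the
right inequality is a case of Ball's functional Santal\'o inequality \cite{B}. In
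$\R^n$ the limit $t\to\infty$ of the left inequality is Reisner's theorem \cite{R} on
the volume product of zonoids. Proposition~\ref{dens} extends that theorem, with
its equality case, to all $0<\alpha<2$. Mourtada \cite{M} relates intrinsic volumes
to lower tails of Gaussian suprema up to universal constants. For $\alpha\ge1$,
Gordon and Junge \cite{GJ} compared $d_n$ with volumes up to factors exponential
in $n$.

Our induction on the dimension is modelled on the proof of Reisner's theorem by
Gordon, Meyer and Reisner \cite{GMR}. They control parallel sections by the
Brunn--Minkowski inequality. We use instead Proposition~\ref{marg}, which is
adapted to the exponent $\alpha$ and needs no convexity. It rests on the
log-supermodularity of the normalizing factor of a Gaussian density, a property
used for Gaussian mixtures by Sellke \cite{S}.

\section{Results}

Let $\HH$ be a real separable Hilbert space, $S_\e=\{x:\|x\|\le\e\}$, $0<\alpha<2$ and
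$p=\alpha/2$. The letter $K$ denotes positive constants depending only on $\alpha$.
A symmetric $\alpha$-stable measure $\mu\ne\delta_0$ on $\HH$ has the ch.f.
\[
\widehat\mu(y)=e^{-\psi(y)},\qquad \psi(y)=\int|(x,y)|^\alpha\sigma(dx),
\]
where $\sigma$ is a finite measure with $0<\int\|x\|^\alpha\sigma(dx)<\infty$, see
\cite{L}. Let $[x_1,\dots,x_n]=\det((x_i,x_j))^{1/2}$ be the volume of the
parallelepiped spanned by $x_1,\dots,x_n$. We put $d_0=1$,
\[
d_n=\frac1{n!}\int[x_1,\dots,x_n]^\alpha\sigma(dx_1)\cdots\sigma(dx_n),\qquad
D(z)=\sum_{n\ge0}d_nz^n,
\]
and $L(t)=\int e^{-t\|x\|^2}\mu(dx)$. Neither $\psi$ nor $d_n$ changes if $\sigma$ is
symmetrized and moved to the unit sphere with the weight $\|x\|^\alpha$. The result
is the spectral measure, so $d_n$ depends only on $\mu$. By Hadamard's inequality
$d_n\le d_1^n/n!$. Hence $D(z)\le e^{d_1z}$ for $z\ge0$, and the function $J\ge0$ in
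\eqref{J} is finite. With $g$ standard normal, our constants are
\[
q=\frac{\Gamma(1+1/\alpha)}{\pi},\qquad m=\E|g|^\alpha,\qquad
c=2^p\alpha m,\qquad C=(\sqrt\pi\,q)^{-\alpha},
\]
\[
\kappa=(C/c)^{1/\alpha}=\frac1{\sqrt{2\pi}\,q\,(\alpha m)^{1/\alpha}},\qquad
c_0=2^{-\alpha}c,\qquad C_0=2^{-\alpha}C.
\]

We call $\sigma$ \emph{discrete} if the space is $\R^n$ and $\sigma$ has finite support,
so that $\psi(y)=\sum_i|(v_i,y)|^\alpha$ is a finite sum. The general case is reached
by two approximations. A finite measure on the sphere of $\R^n$ is a weak limit of
discrete ones, and then $\psi$, $L$ and $D$ converge pointwise. If $\mu$ and $\sigma$ are
projected on the first $n$ coordinates of $\HH$, then $L$ and $D$ converge as
$n\to\infty$ by dominated convergence.

For $\sigma$ on $\R^n$, a unit vector $\theta$ and $\beta>0$ we introduce the marginal
\begin{equation}\label{f}
f(s)=\pi^{-(n-1)/2}\int_{\theta^\perp}
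\exp\{-\beta\|s\theta+z\|^2-\psi(s\theta+z)\}\,dz,\qquad s\in\R,
\end{equation}
and the quantities
\[
\Phi(f)=\alpha\pi^p\,\frac{\int|s|^\alpha f(s)\,ds}{\bigl(\int f(s)\,ds\bigr)^{1+\alpha}},
\qquad
F(u)=\Bigl(\pi^{-n/2}\int_{\R^n}e^{-\|y\|^2-u\psi(y)}dy\Bigr)^{-\alpha}.
\]
Here $\psi\equiv0$ is allowed. Writing $e^{-t\|x\|^2}$ as a Fourier integral, we get
\begin{equation}\label{LF}
L(t)^{-\alpha}=F(2^\alpha t^p).
\end{equation}
For $x\ne0$ let $F_x$, $D_x$, $d_{k,x}$ correspond to the projection of $\sigma$ on
$x^\perp$. Let $f_x$ be the marginal \eqref{f} with $\theta=x/\|x\|$, $\beta=1$ and $u\psi$ in
place of $\psi$. Then $f_x(0)^{-\alpha}=F_x(u)$, and
\begin{equation}\label{rec}
F'(u)=\int\|x\|^\alpha\Phi(f_x)\,\sigma(dx),\qquad
D'(z)=\int\|x\|^\alpha D_x(z)\,\sigma(dx).
\end{equation}
The first equality follows by differentiation and Fubini's theorem. The second
holds because $[x,x_2,\dots,x_k]$ is $\|x\|$ times the volume spanned by the
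projections of $x_2,\dots,x_k$ on $x^\perp$.

For a positive definite matrix $B$ let $B'$ be the restriction of its quadratic
form to $\theta^\perp$, and let
\[
R(B)=\min_{z\in\theta^\perp}\bigl(B(\theta+z),\theta+z\bigr).
\]
The function $R$ is increasing, superadditive and homogeneous of degree one. Let
$A,A_1,A_2,\dots$ be independent positive random variables with
$\E e^{-uA}=\E e^{-uA_i}=e^{-u^p}$. For discrete $\sigma$ put $W=\sum_iA_iv_iv_i^T$. Then
$e^{-\psi(y)}=\E e^{-(Wy,y)}$, and Gaussian integration gives
\begin{equation}\label{mix}
f(s)=\E\bigl[(\det B')^{-1/2}e^{-s^2R(B)}\bigr],\qquad B=\beta I+W,
\end{equation}
as well as $L(t)=\E\det(I+4tW)^{-1/2}$.

We begin with the upper bounds.

\begin{prop}\label{upper}
For every symmetric $\alpha$-stable $\mu$ and all $t,\e>0$,
\[
L(t)\le D(ct^p)^{-1/\alpha},\qquad \mu(S_\e)\le e^{-J(\kappa\e)}.
\]
\end{prop}

\begin{proof}
Let $\sigma$ be discrete. By \eqref{mix}, $f(s)/f(0)=\widetilde\E e^{-s^2R}$, where
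$\widetilde\E$ is the expectation with normalized weight $(\det B')^{-1/2}$.
Integrating in $s$ and applying Jensen's inequality, we obtain
\begin{equation}\label{jen}
f(0)^\alpha\Phi(f)=c_0\,
\frac{\widetilde\E R^{-(1+\alpha)/2}}{(\widetilde\E R^{-1/2})^{1+\alpha}}\ge c_0.
\end{equation}
We prove $F(u)\ge D(c_0u)$ by induction on the dimension. In dimension zero both
sides equal $1$. In dimension $n$, by \eqref{rec}, \eqref{jen} and the induction
hypothesis,
\[
F'(u)\ge c_0\int\|x\|^\alpha F_x(u)\,\sigma(dx)
\ge c_0\int\|x\|^\alpha D_x(c_0u)\,\sigma(dx)=\frac d{du}D(c_0u),
\]
and $F(0)=D(0)=1$. Now \eqref{LF} and approximation give the first estimate.

For all $n\ge1$ and $t>0$ it follows that
\[
\mu(S_\e)\le e^{t\e^2}L(t)\le e^{t\e^2}t^{-n/2}c^{-n/\alpha}d_n^{-1/\alpha}.
\]
We take $t=n/(2\e^2)$ and use $c^{-1/\alpha}=\sqrt\pi\,q\kappa$.
\end{proof}

\begin{remark}
The second estimate also holds for balls with an arbitrary centre $a$. Indeed,
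$\widehat\mu\ge0$ implies $\int e^{-t\|x-a\|^2}\mu(dx)\le L(t)$, first in $\R^n$ by the
Fourier representation and then in $\HH$ by projection.
\end{remark}

For the lower bounds we have to reverse \eqref{jen}. The difficulty is that the
weight in \eqref{mix} makes the variables $A_i$ dependent. We shall represent the
weighted laws by independent variables in a monotone way.

Let $w_1,\dots,w_l$ be vectors in a Euclidean space and $\rho$ a probability measure
on $(0,\infty)$. For $b>0$ and $a\in[0,\infty)^l$ put
\[
\omega(b,a)=\det\Bigl(bI+\sum_ia_iw_iw_i^T\Bigr)^{-1/2}.
\]
For $T\subset\{1,\dots,l\}$ let $Q_{b,T}$ be the probability measure proportional to
\[
\omega(b,a)\prod_{i\in T}\rho(da_i)\prod_{i\notin T}\delta_0(da_i).
\]

\begin{prop}\label{coup}
Let $U_1,\dots,U_l$ be independent and uniform on $(0,1)$. There are random vectors
$a^{b,T}$ with laws $Q_{b,T}$ such that $a^{b,T}$ is a function of $(U_i)_{i\in T}$ only,
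and $a^{b',T'}\le a^{b,T}$ coordinatewise whenever $b'\le b$ and $T'\subset T$.
\end{prop}

\begin{proof}
Every mixed second derivative of $\log\omega$ in the variables $b,a_1,\dots,a_l$ has
the form $\frac12\operatorname{tr}(B^{-1}P_1B^{-1}P_2)$ with $B>0$ and $P_1,P_2\ge0$, so it
is nonnegative. Thus $\omega$ is log-supermodular:
$\omega(\xi)\omega(\eta)\le\omega(\xi\vee\eta)\omega(\xi\wedge\eta)$. This property is preserved
when some of the variables are integrated out against a product measure
\cite[Proposition 3.2]{KR}.

We define the coordinates of $a=a^{b,T}$ successively. If $i\notin T$, then $a_i=0$. If
$i\in T$, then $a_i$ is the $U_i$-quantile of the conditional law of the $i$-th
coordinate under $Q_{b,T}$, given the preceding coordinates $a_{<i}$. This law is
proportional to $H_T(b,a_{<i},x)\rho(dx)$. Here $H_T$ is obtained from $\omega$ by
integrating the coordinates $j>i$, $j\in T$, against $\rho$ and setting the other
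coordinates $j>i$ equal to zero.

Only monotonicity remains to be checked. Write $a'=a^{b',T'}$ and suppose that
$a'_{<i}\le a_{<i}$. If $i\notin T'$, then $a'_i=0\le a_i$. Let $i\in T'$. Among the
coordinates $j>i$ of $\omega$, integrate out those in $T'$, set those outside $T$ equal
to zero, and denote the remaining ones by $z$. The resulting function $H$ is
log-supermodular, so for $x\le y$
\[
H(b,a_{<i},x,z)\,H(b',a'_{<i},y,0)\le H(b,a_{<i},y,z)\,H(b',a'_{<i},x,0).
\]
Integration in $z$ shows that $H_T(b,a_{<i},x)/H_{T'}(b',a'_{<i},x)$ is nondecreasing
in $x$. Hence the two conditional laws are stochastically ordered, and their
$U_i$-quantiles satisfy $a'_i\le a_i$.
\end{proof}

We shall also use the Loomis--Whitney inequality for product measures (see
\cite{F}). If $\xi_1,\dots,\xi_k$, $k\ge2$, are independent random elements and
$Y_j\ge0$ is a function of $(\xi_i)_{i\ne j}$, then
\begin{equation}\label{LW}
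\E\prod_{j=1}^kY_j^{1/(k-1)}\le\prod_{j=1}^k(\E Y_j)^{1/(k-1)}.
\end{equation}

\begin{prop}\label{marg}
Let $f$ be given by \eqref{f}, where either $\beta>0$, or $\beta=0$ and $\psi(y)>0$ for
$y\ne0$. Then $s^{-\alpha}\log(f(s)/f(0))$ is nonincreasing on $(0,\infty)$, and
\begin{equation}\label{rev}
f(0)^\alpha\Phi(f)\le C_0.
\end{equation}
Equality in \eqref{rev} holds only if $f(s)=f(0)e^{-\lambda|s|^\alpha}$ for some $\lambda>0$.
\end{prop}

\begin{proof}
The function $\bar f=f/f(0)$ is even and continuous. Monotonicity is preserved by
pointwise limits, so in proving it we may take $\sigma$ discrete and $\beta>0$. By
\eqref{mix} and homogeneity,
\begin{equation}\label{ratio}
\bar f(s)=\frac{\E[(\det B')^{-1/2}e^{-R(B)}]}{\E(\det B')^{-1/2}},
\qquad B=\beta s^2I+s^2W.
\end{equation}
Fix $\delta>0$ and $k\ge2$, and put $s_j=(j\delta)^{1/\alpha}$, $b_j=\beta s_j^2$. For an array
$a=(a_{ji})$ with $k$ rows and one column for each $v_i$ put
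\begin{equation}\label{array}
B(b,a)=bI+\delta^{1/p}\sum_{j,i}a_{ji}v_iv_i^T.
\end{equation}
If $r$ rows of $a$ consist of independent copies of $A$ and the other rows are zero,
then by stability $B(b,a)$ has the law of $bI+s_r^2W$.

We apply Proposition~\ref{coup} to the set $T$ of all pairs $(j,i)$. We take for $\rho$
the law of $A$, and for $w_{ji}$ the projection of $\delta^{1/\alpha}v_i$ on $\theta^\perp$. Let
$T_j$ be $T$ without the $j$-th row, and put
\[
B_0=B(b_k,a^{b_k,T}),\qquad B_j=B(b_{k-1},a^{b_{k-1},T_j}),\quad j=1,\dots,k.
\]
By \eqref{ratio}, $\bar f(s_k)=\E e^{-R(B_0)}$ and $\bar f(s_{k-1})=\E e^{-R(B_j)}$. The array
$a^{b_{k-1},T_j}$ is dominated by $a^{b_k,T}$, and its $j$-th row is zero. Also
$kb_{k-1}\le(k-1)b_k$, since $1/p>1$. Therefore
\[
B_1+\dots+B_k\le(k-1)B_0,\qquad\text{and so}\qquad
\sum_{j=1}^kR(B_j)\le(k-1)R(B_0).
\]
The matrix $B_j$ does not depend on the $j$-th row of the uniform variables. Thus
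\eqref{LW} gives
\[
\bar f(s_k)\le\E\prod_{j=1}^ke^{-R(B_j)/(k-1)}\le\bar f(s_{k-1})^{k/(k-1)}.
\]
So $s^{-\alpha}\log\bar f(s)$ is nonincreasing along $s_1,s_2,\dots$, for every $\delta$. Any
two points whose $\alpha$-th powers have a rational ratio lie in such a sequence, and
continuity proves the first assertion.

The rest is a standard crossing argument. Choose $\lambda>0$ so that
$f_*(s)=e^{-\lambda|s|^\alpha}$ has the same integral as $\bar f$. By the first assertion
there is $s_*>0$ such that $\bar f\ge f_*$ for $|s|\le s_*$ and $\bar f\le f_*$ for
$|s|\ge s_*$. Hence
\[
\int|s|^\alpha(f_*-\bar f)\,ds=\int(|s|^\alpha-s_*^\alpha)(f_*-\bar f)\,ds\ge0,
\]
with equality only if $\bar f=f_*$. Finally,
$f(0)^\alpha\Phi(f)=\Phi(\bar f)\le\Phi(f_*)=(2\sqrt\pi\,q)^{-\alpha}=C_0$.
\end{proof}

The next proposition is the main result of the paper.

\begin{prop}\label{lower}
For every symmetric $\alpha$-stable $\mu$ and all $t,\e>0$,
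\[
L(t)\ge D(Ct^p)^{-1/\alpha},\qquad
\mu(S_\e)\ge\exp\bigl\{-J(\e)-K\bigl(1+\sqrt{J(\e)}\bigr)\bigr\}.
\]
\end{prop}

\begin{proof}
In $\R^n$ we have $F(u)\le D(C_0u)$ by induction on $n$. Indeed, by \eqref{rec},
\eqref{rev} and the induction hypothesis,
\[
F'(u)\le C_0\int\|x\|^\alpha F_x(u)\,\sigma(dx)
\le C_0\int\|x\|^\alpha D_x(C_0u)\,\sigma(dx)=\frac d{du}D(C_0u).
\]
With \eqref{LF} and approximation this gives the first estimate.

To pass to balls we use exponential tilting. Put $\Lambda=-\log L$ and
$N(t)=t\Lambda'(t)$. We claim that
\begin{equation}\label{N}
N\le p\Lambda\qquad\text{and}\qquad N\text{ is nondecreasing}.
\end{equation}
Since $\Lambda(0)=0$, it is enough to show that $\Lambda$ is a concave function of $t^p$ and
a convex function of $\log t$. Both properties pass to pointwise limits, so let
$\sigma$ be discrete. Concavity follows from \eqref{LF} and H\"older's inequality. For
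convexity we differentiate $L(t)=\E\det(I+4tW)^{-1/2}$ and find
\[
N(t)=\frac{\E[(\det B)^{-1/2}\operatorname{tr}(I-B^{-1})]}{2\,\E(\det B)^{-1/2}},
\qquad B=I+4tW.
\]
We use the arrays \eqref{array} and Proposition~\ref{coup} again, now with
$w_{ji}=\delta^{1/\alpha}v_i$. The numbers $N(s_{k-1}^2/4)$ and $N(s_k^2/4)$ are the
expectations of $\frac12\operatorname{tr}(I-B(1,a)^{-1})$ for $a=a^{1,T_k}$ and $a=a^{1,T}$,
respectively. This function of $a$ is nondecreasing, so
$N(s_{k-1}^2/4)\le N(s_k^2/4)$. As before, continuity shows that $N$ is nondecreasing,
which is the required convexity. This proves \eqref{N}.

The function $\Lambda'$ is positive and nonincreasing. It tends to zero at infinity,
because $t\Lambda'(t)\le p\Lambda(t)\le Kd_1t^p$. Hence
$(N+\sqrt{2N})/t=\Lambda'+\sqrt{2\Lambda'/t}$ takes all positive values, and we fix $t$ with
\[
N+\sqrt{2N}=t\e^2.
\]
Under the probability measure $\mu_t(dx)=e^{\Lambda-t\|x\|^2}\mu(dx)$ the variable
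$t\|x\|^2$ has mean $N$ and variance $-t^2\Lambda''=N-tN'\le N$. By Chebyshev's
inequality the set $\{x:|t\|x\|^2-N|\le\sqrt{2N}\}$ has $\mu_t$-measure at least $1/2$.
It is contained in $S_\e$, so
\begin{equation}\label{tilt}
-\log\mu(S_\e)\le\Lambda-N+\sqrt{2N}+\log2.
\end{equation}
Write $J=J(\e)$ and $v=2t\e^2$. The definition \eqref{J} gives
$d_n(Ct^p)^n\le e^{\alpha J}(ev/n)^{np}$. Now $(ev/n)^n\le e^v$ for all $n$, and
$(ev/n)^n\le e^{-n}$ for $n\ge e^2v$. Thus $D(Ct^p)\le K(1+v)e^{\alpha J+pv}$, and the
first estimate of the proposition yields
\[
\Lambda\le J+t\e^2+\alpha^{-1}\log\bigl(K(1+v)\bigr)\le J+N+K(1+\sqrt N).
\]
By \eqref{N}, $(1/p-1)N\le J+K(1+\sqrt N)$, whence $N\le K(1+J)$. Substituting these
bounds for $\Lambda$ and $N$ in \eqref{tilt}, we get the second estimate.
\end{proof}

Propositions~\ref{upper} and~\ref{lower} together are \eqref{main} and \eqref{lap}.

\begin{remark}
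Both constants in \eqref{lap} are optimal already on the line. For
$\psi(y)=|y|^\alpha$ we have $D(z)=1+z$. By the definition of $F$, the ratio $(F(u)-1)/u$
tends to $c_0$ as $u\to0$ and to $C_0$ as $u\to\infty$. Note also that $\kappa>1$, since
Jensen's inequality in \eqref{jen} is strict for
$f(s)=e^{-|s|^\alpha}=\E e^{-s^2A}$.
\end{remark}

The method of \cite{P} depends on the maximum of a stable density, and we can now
estimate it for an arbitrary spectral measure.

\begin{prop}\label{dens}
Let $\mu$ be a symmetric $\alpha$-stable measure on $\R^n$ which is not carried by a
hyperplane, and let $\varphi$ be its density. Then
\begin{equation}\label{d}
q^n\le\varphi(0)\,d_n^{1/\alpha}\le(\kappa q)^n.
\end{equation}
Equality holds on the left if and only if $\mu$ has independent coordinates in some,
not necessarily orthogonal, basis.
\end{prop}

\begin{proof}
Since $L(t)\sim(\pi/t)^{n/2}\varphi(0)$ as $t\to\infty$, \eqref{d} follows from \eqref{lap}.
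The middle term of \eqref{d} is invariant under invertible linear maps, and it
equals $q^n$ for $\psi(y)=\sum|y_i|^\alpha$.

Conversely, suppose that equality holds and $n\ge2$. Take $\sigma$ on the unit sphere
and put $Z=\pi^{-n/2}\int e^{-\psi}$. The left inequality in \eqref{d} says that
$Z^{-\alpha}\le C_0^nd_n$. Let $f_\theta$ be the marginal \eqref{f} with $\beta=0$. By
homogeneity $\alpha\int\psi e^{-\psi}=n\int e^{-\psi}$. Using \eqref{rev}, and then \eqref{d} in
dimension $n-1$, we get
\begin{align*}
nZ^{-\alpha}=\int\Phi(f_\theta)\,\sigma(d\theta)
&\le C_0\int f_\theta(0)^{-\alpha}\sigma(d\theta)\\
&\le C_0^n\int d_{n-1,\theta}\,\sigma(d\theta)=nC_0^nd_n.
\end{align*}
So for $\sigma$-almost every $\theta$ there is $\lambda>0$ with
$f_\theta(s)=f_\theta(0)e^{-\lambda|s|^\alpha}$.

Fix such a $\theta$, and let $Y$ have density proportional to $e^{-\psi}$ on $\theta^\perp$.
Jensen's inequality, the symmetry of $Y$ and the concavity of $u^p$ give, for $s>0$,
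\[
\lambda s^\alpha\le\E[\psi(s\theta+Y)-\psi(Y)]
\le\E\int\Bigl[\bigl((x,Y)^2+s^2(x,\theta)^2\bigr)^p-|(x,Y)|^\alpha\Bigr]\sigma(dx).
\]
The integrand lies in $[0,s^\alpha]$, and for $x\ne\pm\theta$ it is almost surely $O(s^2)$
as $s\to0$. Dividing by $s^\alpha$ and letting $s\to0$, we obtain
$\lambda\le w:=\sigma\{\theta,-\theta\}$. Write $\psi(y)=w|(\theta,y)|^\alpha+\psi_0(y)$. The marginal of
$e^{-\psi_0}$ is $e^{w|s|^\alpha}f_\theta(s)\ge f_\theta(0)$, so $\int e^{-\psi_0}=\infty$. Hence $\psi_0$
vanishes at some $y\ne0$, that is, the rest of $\sigma$ is carried by a hyperplane.

Thus $\sigma$ is purely atomic, and its atoms, taken up to sign, form a minimal
spanning set. They are therefore a basis, in which the coordinates of $\mu$ are
independent.
\end{proof}

\begin{remark}
We have $\varphi(0)=(2\pi)^{-n}\Gamma(1+n/\alpha)\operatorname{vol}\{\psi\le1\}$, see \cite{Mo}. So
among the unit balls $\{\psi\le1\}$ of $n$-dimensional subspaces of $L_\alpha$, the product
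$d_n^{1/\alpha}\operatorname{vol}\{\psi\le1\}$ is minimal exactly for the linear images of the unit
ball of $\ell_\alpha^n$. For $\alpha=1$ this is Reisner's theorem.
\end{remark}

We finish with examples. The first two are the two measures of Example 1 in
\cite{P}, up to normalization, and they prove that both radii in \eqref{main} are
optimal. We use the following observation. If $h,\delta>0$, then
\begin{equation}\label{asy}
d_n^{1/(\alpha n)}\sim\delta\Bigl(\frac en\Bigr)^{h+1/2}
\quad\text{implies}\quad
J(\e)\sim h\Bigl(\frac{\delta}{\sqrt{2\pi}\,q\e}\Bigr)^{1/h},\quad\e\to0.
\end{equation}
Indeed, if $hx$ denotes the last expression, then
$J(\e)=\sup_n\{hn\log(ex/n)+o(n)\}$, where the term $o(n)$ does not depend on $\e$.

\begin{example}
Let $\gamma>1$, $\eta_\gamma=(\pi/\gamma)/\sin(\pi/\gamma)$ and $\lambda_i=(\eta_\gamma i)^{-\gamma}$. Define
$\tau_n$ by
\[
\Delta(z)=\prod_i(1+\lambda_iz)=\sum_n\tau_nz^n.
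\]
We first check that $\tau_n^{1/n}\sim(e/n)^\gamma$. Comparison with an integral shows that
$\log\Delta(z)\le\gamma z^{1/\gamma}$, and that the two sides are equivalent as $z\to\infty$. Taking
$z=n^\gamma$, we get $\tau_n\le(e/n)^{\gamma n}$. By Newton's inequalities $(\tau_n)$ is
log-concave. So $z_n=\tau_{n-1}/\tau_n\to\infty$, and at $z_n$ the $n$-th term of the series is
maximal. For $0<r<1$ and large $n$,
\[
\tau_nz_n^n\ge(1-r)\Delta(rz_n)\ge\exp\{\gamma rz_n^{1/\gamma}\}.
\]
Minimizing over the value of $z_n$ gives $\tau_n\ge(er/n)^{\gamma n}$, as required.

Let $\mu$ have the ch.f.\ $\exp\{-\sum\lambda_i|y_i|^\alpha\}$. Then $d_n=\tau_n$, and \eqref{asy}
applies with $\delta=1$ and $h=\gamma/\alpha-1/2$. The same calculation, applied to
\eqref{old}, gives
\[
-\log\mu(S_\e)\ge(1+o(1))J(r_\gamma\e),\qquad r_\gamma=\eta_\gamma^{\gamma/\alpha}.
\]
Since $\eta_\gamma=1+O(\gamma^{-2})$, we have $r_\gamma\to1$ as $\gamma\to\infty$. So for every $r>1$ and
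all large $\gamma$,
\[
\liminf_{\e\to0}\frac{-\log\mu(S_\e)}{J(r\e)}\ge(r/r_\gamma)^{1/h}>1.
\]
Thus on the right of \eqref{main} the radius $\e$ cannot be replaced by $r\e$ with
$r>1$.
\end{example}

\begin{example}
With the same $\lambda_i$, let $G$ be a centred Gaussian vector with independent
coordinates of variances $\lambda_i$, and let $\sigma$ be the law of $G$. The corresponding
stable measure $\nu$ is sub-Gaussian. It has the ch.f.\
$\exp\{-m(\sum\lambda_iy_i^2)^p\}$ and is the law of $m^{1/\alpha}\sqrt{2A}\,G$, with $A$ and $G$
independent.

Let $G_1,\dots,G_n$ be independent copies of $G$. By the Cauchy--Binet formula,
$[G_1,\dots,G_n]^2/\tau_n$ is a convex combination of squared determinants of standard
Gaussian $n\times n$ matrices. Each of these has the law of a product
$\chi_1^2\cdots\chi_n^2$ of independent chi-square variables. Concavity of $u^p$ gives
\[
\tau_n^p\prod_{k=1}^n\E\chi_k^\alpha\le n!\,d_n\le(n!\,\tau_n)^p.
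\]
As $\E\chi_k^\alpha\sim k^p$, \eqref{asy} applies with $\delta=1$ and $h=\gamma/2+1/\alpha-1$. In
particular,
\[
J(\kappa\e)\sim hx,\qquad x=\bigl((\alpha m)^{1/\alpha}/\e\bigr)^{1/h}.
\]

De Bruijn's Tauberian theorem \cite[Theorem 4.12.9]{BGT} states that if $\xi\ge0$ and
$-\log\E e^{-t\xi}\sim bt^\vartheta$ as $t\to\infty$, with $b>0$ and $0<\vartheta<1$, then
$-\log\PP(\xi\le a)\sim\sup_t(bt^\vartheta-at)$ as $a\to0$. Since $\E e^{-tA}=e^{-t^p}$ and
$\E e^{-t\|G\|^2}=\Delta(2t)^{-1/2}$, as $a,v\to0$ we have
\[
-\log\PP(A\le a)\sim(1-p)(p/a)^{p/(1-p)},\qquad
-\log\PP(\|G\|^2\le v)\sim\frac{\gamma-1}2\,v^{-1/(\gamma-1)}.
\]
Take $a=p(x/\alpha)^{1-1/p}$ and $v=x^{1-\gamma}$. Then $2m^{2/\alpha}av=\e^2$, and therefore
\[
-\log\nu(S_\e)\le(1+o(1))\Bigl(\frac{1-p}\alpha+\frac{\gamma-1}2\Bigr)x=(1+o(1))hx.
\]
Together with Proposition~\ref{upper} this gives
\[
-\log\nu(S_\e)\sim J(\kappa\e).
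\]
So $\kappa$ cannot be replaced by a smaller number in \eqref{main}.

Every $h>1/\alpha-1/2$ occurs in both examples. The two measures with a given $h$ have
equivalent sequences $d_n^{1/n}$, while the radii at which their balls have the same
small probability differ asymptotically by a factor which tends to $\kappa$ as
$h\to\infty$. Hence no pair of bounds determined by the asymptotics of $d_n^{1/n}$ can
have a gap smaller than $\kappa$ for all symmetric $\alpha$-stable measures.
\end{example}

\begin{example}
Let $\mu$ be the law of the symmetric $\alpha$-stable L\'evy motion in $L_2[0,1]$. Here
$\sigma$ is the image of Lebesgue measure under $t\mapsto\mathbf 1_{[t,1]}$. For
$t_1<\dots<t_n<t_{n+1}=1$ the Gram determinant of these functions is
$\prod_{i\le n}(t_{i+1}-t_i)$, and Dirichlet's integral gives
\[
d_n=\frac{\Gamma(1+p)^n}{\Gamma(1+n(1+p))}.
\]
Thus \eqref{lap} bounds the Laplace transform by two Mittag-Leffler functions. By
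\eqref{main} and \eqref{asy}, all limit points of $-\e^\alpha\log\mu(S_\e)$ as $\e\to0$ lie in
$[k_\alpha,\kappa^\alpha k_\alpha]$, where
\[
k_\alpha=2\,\Gamma(1+\alpha)(2+\alpha)^{-1-\alpha/2}.
\]
The rate $\e^{-\alpha}$ is classical. The example shows that $d_n$ can be computed
exactly without any diagonalization.
\end{example}

\end{document}
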